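# Exact Lipschitz Growth in Sequential Minimax Games via Linear Majorants

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Chen (2026) on option-pricing games with a second-moment-constrained adversary and a hedge of at most $B$ shares. The theorem says that, for a convex nondecreasing payoff with Lipschitz constant $L>B$, the step-$m$ value function has Lipschitz constant exactly $B+(L-B)(1+h_n)^{n-m}$, where $h_n=\sqrt{e^{c/n}-1}$. Our proof places one Bellman step between two functions that lie under the same least steep line through the origin. It keeps the original hypotheses and needs no derivatives, preliminary Lipschitz estimate, or error terms. The same comparison gives the $\Theta(e^{\sqrt{cn}})$ premium bounds and the exact boundary-layer identity. Replacing the line by a parabola extends that identity to every admissible support bound, beyond a threshold independent of $n$.

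## 1. Introduction

Adversarial option pricing values a claim through a repeated game between a hedger and the market. With unlimited positions, the value tends to the Black–Scholes price as trading becomes frequent (Abernethy et al., 2012). Chen (2026) showed that a position limit below the payoff's Lipschitz constant makes the value diverge, and computed the Lipschitz constant of every continuation value. The answer involves neither the shape of the payoff nor the support bound on returns. Can the proof ignore them as well?

The original proof works near infinity. It first establishes monotonicity and a rough Lipschitz bound. It then moves to states where all relevant secant slopes are within $\varepsilon$ of their limit, and controls the resulting error uniformly over the adversary's laws.

We work with chords from the origin. For a nonnegative convex function with $f(0)=0$, the Lipschitz constant is the least $\Lambda$ such that $f(s)\le\Lambda s$ for all $s$. This inequality holds everywhere, so it can be inserted directly into the Bellman recursion.

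**Contributions.**

1. **Short proof of the exact Lipschitz formula** (Theorem 3.2): we prove Theorem 3.4 of Chen (2026) for all of its payoffs, horizons and support bounds. The entire argument is in Appendix A.1.
2. **Premium and boundary layer by the same comparison** (Theorems 4.2 and 4.3(a)): linear majorants also give Theorems 4.2 and 4.4 of that paper. The exact identity no longer needs piecewise linearity.
3. **Exact value under wide support** (Theorem 4.3(b)): a quadratic majorant gives an exact identity that covers the Lindeberg calibration. Such an identity is listed as open in Appendix C of that paper.

We do not revisit the transport correspondence or the aggregate-budget and pathwise games. All proofs are in Appendix A and use no result from Chen (2026). Appendix B compares the two arguments.

## 2. Setup and the Bellman Operator

**Definition 2.1** (Bounded-hedge recursion; Chen, 2026, Definition 3.1)**.** Fix $n\ge1$ and $c>0$, put $h=h_n=\sqrt{e^{c/n}-1}$, and let $\zeta_n\in[h,1)$. Let $g:[0,\infty)\to[0,\infty)$ be convex and nondecreasing, with least Lipschitz constant $L=\operatorname{Lip}(g)<\infty$, and let $0<B<L$. A random return $T$ is *admissible* if $|T|\le\zeta_n$ and $\mathbb E[T^2]\le h^2$. Define

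$$
(\mathcal Af)(s)=\sup_{T\text{ admissible}}\Big\{\mathbb E\big[f(s(1+T))\big]-Bs\,|\mathbb E[T]|\Big\},\qquad s\ge0. \tag{1}
$$

For $0\le m\le n$, the continuation value and its Lipschitz constant are

$$
V_n^B(\cdot,m)=\mathcal A^{\,n-m}g,\qquad L_m^B(n)=\operatorname{Lip}\big(V_n^B(\cdot,m)\big).
$$

The unconstrained value $V_n^\infty$ is defined in the same way, with the supremum restricted to $\mathbb E[T]=0$. We write $\alpha_k=(1+h_n)^k$ for $0\le k\le n$.

*Remark* 2.2 (What is used about the adversary). The constant returns $T\equiv0$ and $T\equiv h$ are admissible. Every admissible $T$ satisfies

$$
1+T>0,\qquad \mathbb E[T]\le\sqrt{\mathbb E[T^2]}\le h. \tag{2}
$$

The main theorem uses nothing else about the admissible set. In particular, the original assumption $\zeta_n\to0$ is not needed.

## 3. Exact Lipschitz Growth from a Linear Majorant

Let $\mathcal C$ be the set of convex functions $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. The following fact is standard, and we include its proof.

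**Lemma 3.1** (Chords from the origin)**.** *Every $f\in\mathcal C$ satisfies $\operatorname{Lip}(f)=\sup_{s>0}f(s)/s$.*

**Theorem 3.2** (Exact Lipschitz growth; Chen, 2026, Theorem 3.4)**.** *In the setting of Definition 2.1, the constants $\Lambda_m=L_m^B(n)$ satisfy*

$$
\Lambda_n=L,\qquad \Lambda_m=(1+h)\Lambda_{m+1}-Bh\quad(0\le m<n). \tag{3}
$$

*Consequently,*

$$
L_m^B(n)=B+(L-B)(1+h_n)^{n-m}\qquad(0\le m\le n), \tag{4}
$$

*and $L_0^B(n)\sim(L-B)e^{\sqrt{cn}-c/2}$ as $n\to\infty$. The constant return $T\equiv h$ attains (3), in the sense that for $m<n$*

$$
\Lambda_m=\sup_{s>0}\frac{V_n^B((1+h)s,m+1)-Bhs-g(0)}{s}.
$$

The proof rests on one pair of inequalities. If $f\in\mathcal C$ has finite Lipschitz constant $\Lambda\ge B$, then

$$
f((1+h)s)-Bhs\;\le\;(\mathcal Af)(s)\;\le\;\big[(1+h)\Lambda-Bh\big]s. \tag{5}
$$

After division by $s$, the two outer expressions have the same supremum.

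## 4. Premium Bounds and Exact Values

The results of this section are not needed for Theorem 3.2. Define the premium, the pure-drift value, and the payoff's largest gap below its linear majorant by

$$
\begin{aligned}
\Phi_n^B(s)&=V_n^B(s,0)-V_n^\infty(s,0),\\
D_k(s)&=g(\alpha_ks)-B(\alpha_k-1)s,\\
C_g&=\sup_{y\ge0}\,[g(0)+Ly-g(y)]\in[0,\infty].
\end{aligned}
$$

We say that $g$ has an *affine tail* if $g(y)=Ly+\beta_\infty$ on some half-line $[s^*,\infty)$ with $s^*\ge0$. This includes every finitely piecewise-linear payoff. In that case $C_g=g(0)-\beta_\infty$, because $g(y)-Ly$ is nonincreasing.

**Lemma 4.1** (Linear and quadratic majorants)**.** *Let $0\le k\le n$ and $s>0$. Suppose that*

$$
g(y)\le\beta+By+\gamma y^p\qquad\text{for }0\le y\le(1+\zeta_n)^ks, \tag{6}
$$

*where $\beta\in\mathbb R$, $\gamma\ge0$ and $p\in\{1,2\}$. Then*

$$
D_k(s)\le(\mathcal A^kg)(s)\le\beta+Bs+\gamma(\alpha_ks)^p. \tag{7}
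$$

*If (6) is an equality at $y=\alpha_ks$, the two bounds coincide.*

**Theorem 4.2** (Premium bounds; cf. Chen, 2026, Theorem 4.2)**.** *For every $s>0$,*

$$
D_n(s)-V_n^\infty(s,0)\le\Phi_n^B(s)\le(L-B)(\alpha_n-1)s+C_g. \tag{8}
$$

*The left side is at least $(L-B)(\alpha_n-1)s-C_g$. Whether or not $C_g$ is finite,*

$$
\Phi_n^B(s)\sim(L-B)\,s\,e^{\sqrt{cn}-c/2}\qquad(n\to\infty).
$$

**Theorem 4.3** (Exact value beyond a threshold)**.** *Let $0\le m\le n$, $s>0$ and $x=\alpha_{n-m}s$. Then*

$$
V_n^B(s,m)=g(x)-B(x-s) \tag{9}
$$

*in each of the following cases:*

*(a) $\zeta_n=h_n$ and $g(x)-g(0)\ge Bx$;*

*(b) $\zeta_n\in[h_n,1)$ is arbitrary, $g$ has an affine tail, and $x\ge2\max\{s^*,\,C_g/(L-B)\}$.*

*Remark* 4.4 (Recovering the boundary-layer identity). Theorem 4.4 of Chen (2026) assumes $\zeta_n=h_n$, a piecewise-linear payoff with an affine tail, and $x>s^*+C_g/(L-B)$. These give $g(x)-g(0)=Lx-C_g\ge Bx$. So part (a) applies, and (9) becomes the identity stated there:

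$$
V_n^B(s,m)=(L-B)(\alpha_{n-m}-1)s+Ls+\beta_\infty .
$$

*Remark* 4.5 (Wide support). For $\zeta_n>h_n$, Remark D.3 of Chen (2026) gives this identity at $m=0$ when $s>s^*(1-\zeta_n)^{-n}$. If $s^*>0$, that condition eventually fails for every fixed $s$. The condition in (b) eventually holds at $m=0$ for every fixed $s>0$. We do not claim that its factor $2$ is optimal.

**Related work.** Abernethy et al. (2012) analyzed the unconstrained game and asked what happens under a budget. The recursion (1), the formula (4), the bounds (8) and the piecewise-linear identity are due to Chen (2026), whose proof of (4) is the only earlier one we know. We take from that paper the drift cap (2), the witness $T\equiv h$, and the observation that $\mathcal A$ preserves convexity. Our upper bounds replace $|\mathbb E[T]|$ by $\mathbb E[T]$. This amounts to holding $B$ shares throughout, a hedge used there for the pathwise game (Theorem E.4).

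The remaining tools are classical. Lemma 3.1 is a one-dimensional case of the link between recession functions and Lipschitz constants (Rockafellar, 1970, §§8 and 10), and its derivative form is Fact E.3 of Chen (2026). Convexity and slope bounds for option prices go back to Merton (1973) and Bergman et al. (1996). Bounding an expectation by a touching parabola is the method of moment bounds (Scarf, 1958; Lo, 1987; Bertsimas & Popescu, 2002). What we add is the observation that these global majorants pass through (1) without loss, so no local analysis of the value function is required.

## References

Abernethy, J., Frongillo, R. M., and Wibisono, A. Minimax option pricing meets Black–Scholes in the limit. In *Proceedings of the 44th ACM Symposium on Theory of Computing*, pp. 1029–1040, 2012.

Bergman, Y. Z., Grundy, B. D., and Wiener, Z. General properties of option prices. *Journal of Finance*, 51(5):1573–1610, 1996.

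Bertsimas, D. and Popescu, I. On the relation between option and stock prices: A convex optimization approach. *Operations Research*, 50(2):358–374, 2002.

Chen, E. Sequential minimax games as stacked martingale optimal transport. 2026. Listed at icml.cc/virtual/2026/78783. Statement numbers here follow the anonymized manuscript.

Lo, A. W. Semi-parametric upper bounds for option prices and expected payoffs. *Journal of Financial Economics*, 19:373–388, 1987.

Merton, R. C. Theory of rational option pricing. *Bell Journal of Economics and Management Science*, 4(1):141–183, 1973.

Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Scarf, H. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, pp. 201–209. Stanford University Press, 1958.

## A. Full Proofs

### A.1. Lipschitz growth (Lemma 3.1 and Theorem 3.2)

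*Proof of Lemma 3.1.* Let $\Lambda=\sup_{s>0}f(s)/s$. Since $f(0)=0$, we have $\operatorname{Lip}(f)\ge\Lambda$. For the converse, assume $\Lambda<\infty$ and take $0\le x<y<z$. Convexity and $f\ge0$ give $f(x)\le(x/y)f(y)\le f(y)$ and

$$
0\le\frac{f(y)-f(x)}{y-x}\le\frac{f(z)-f(x)}{z-x}\le\frac{\Lambda z}{z-x}.
$$

Let $z\to\infty$. □

*Proof of Theorem 3.2.* The operator $\mathcal A$ commutes with adding constants, so we may assume $g(0)=0$. Then $g\in\mathcal C$.

Let $f\in\mathcal C$ have finite Lipschitz constant $\Lambda\ge B$, and put $\Lambda'=(1+h)\Lambda-Bh$. For every admissible $T$, the bound $f(y)\le\Lambda y$ and (2) give

$$
\mathbb E\big[f(s(1+T))\big]-Bs\,|\mathbb E[T]|\;\le\;\Lambda s+(\Lambda-B)s\,\mathbb E[T]\;\le\;\Lambda's.
$$

Together with the choice $T\equiv h$, this proves (5):

$$
f((1+h)s)-Bhs\le(\mathcal Af)(s)\le\Lambda's.
$$

The function $\mathcal Af$ is a supremum of convex functions of $s$. The choice $T\equiv0$ shows that it is nonnegative, and it is at most $\Lambda's$. Hence $\mathcal Af\in\mathcal C$.

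Divide (5) by $s$ and take the supremum over $s>0$. Lemma 3.1, applied to $f$ and to $\mathcal Af$, yields

$$
\Lambda'=(1+h)\Lambda-Bh\;\le\;\operatorname{Lip}(\mathcal Af)\;\le\;\Lambda'.
$$

Thus $\operatorname{Lip}(\mathcal Af)=\Lambda'$, and the lower bound from $T\equiv h$ attains this value. Since $\Lambda'-B=(1+h)(\Lambda-B)\ge0$, the step can be iterated from $f=g$. This proves (3) and (4).

Finally, $h=\sqrt{c/n}+O(n^{-3/2})$, so

$$
\log\alpha_n=nh-\tfrac12nh^2+O(nh^3)=\sqrt{cn}-\tfrac c2+O(n^{-1/2}). \tag{10}
$$

This gives the asymptotic formula. □

### A.2. Premium bounds and exact values (Lemma 4.1, Theorems 4.2 and 4.3)

*Proof of Lemma 4.1.* We induct on $k$, for all $s>0$ at once. The case $k=0$ is immediate. Suppose (6) holds for the pair $(k+1,s)$. Then it holds for $(k,s(1+t))$ whenever $|t|\le\zeta_n$, so (7) is available at all these states.

The choice $T\equiv h$ gives

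$$
(\mathcal A^{k+1}g)(s)\ge D_k((1+h)s)-Bhs=D_{k+1}(s).
$$

For admissible $T$ we have $\mathbb E[T]\le h$ and $\mathbb E[T^2]\le h^2$. Hence $\mathbb E[(1+T)^p]\le(1+h)^p$ for $p=1,2$, and

$$
\begin{aligned}
\mathbb E\big[(\mathcal A^kg)(s(1+T))\big]-Bs\,|\mathbb E[T]|
&\le\beta+Bs\big(1+\mathbb E[T]-|\mathbb E[T]|\big)+\gamma(\alpha_ks)^p\,\mathbb E[(1+T)^p]\\
&\le\beta+Bs+\gamma(\alpha_{k+1}s)^p.
\end{aligned}
$$

Taking the supremum completes the induction.

If (6) is an equality at $x=\alpha_ks$, the upper bound in (7) equals $g(x)-Bx+Bs=D_k(s)$. □

*Proof of Theorem 4.2.* Lemma 4.1 with $p=1$, $\beta=g(0)$ and $\gamma=L-B$ gives

$$
D_n(s)\le V_n^B(s,0)\le g(0)+Ls+(L-B)(\alpha_n-1)s. \tag{11}
$$

In the unconstrained recursion, $T\equiv0$ is allowed and mean-zero returns preserve affine majorants. Therefore

$$
g(s)\le V_n^\infty(s,0)\le g(0)+Ls. \tag{12}
$$

Subtract (12) from (11), and use $g(y)\ge g(0)+Ly-C_g$ at $y=s$ and at $y=\alpha_ns$. This gives (8) and the stated bound on its left side.

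By convexity, $(g(y)-g(0))/y$ is nondecreasing, and by Lemma 3.1 its limit is $L$. Since $\alpha_n\to\infty$, both ends of (11), divided by $\alpha_n$, tend to $(L-B)s$. The bounds in (12) do not depend on $n$, so $\Phi_n^B(s)/\alpha_n\to(L-B)s$. Now apply (10). □

*Proof of Theorem 4.3.* Put $k=n-m$. The right side of (9) is $D_k(s)$. By Lemma 4.1, it suffices to find a majorant (6) that touches $g$ at $x$.

*(a) A chord.* Here $(1+\zeta_n)^ks=x$, so the majorant is needed only on $[0,x]$. Take the chord of $g$ over that interval:

$$
p=1,\qquad\beta=g(0),\qquad\gamma=\frac{g(x)-g(0)}{x}-B\ge0.
$$

*(b) A parabola.* Take $p=2$, $\beta=\beta_\infty+(L-B)x/2$ and $\gamma=(L-B)/(2x)$. Every $y\ge x/2$ lies in the affine tail, and for such $y$

$$
\beta+By+\gamma y^2-g(y)=\gamma(y-x)^2.
$$

This is nonnegative and vanishes at $y=x$.

It remains to check $[0,x/2]$. The convex function $g(y)-By$ equals $\beta$ at $y=x/2$, and equals $\beta_\infty+C_g\le\beta$ at $y=0$. It is therefore at most $\beta$ on the whole interval, so (6) holds there too. □

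## B. Comparison with the Original Proofs

The table lists the steps of the proof of Theorem 3.4 in Chen (2026, Appendix E.2), with their counterparts in Appendix A.1.

| Original step | Counterpart here |
|---|---|
| Convexity preservation, drift cap, witness $T\equiv h$ | Retained |
| Limits of right derivatives (Lemma 3.3(i), Fact E.3) | One chord inequality (Lemma 3.1) |
| Three-part monotonicity argument, including an induction on limits at $0^+$ | The observation $\mathcal Af\ge0$ |
| Preliminary Lipschitz envelope (Proposition G.1(d)) | Not needed |
| Threshold $S_\varepsilon$ and secant estimates uniform over returns | The global bound $f(y)\le\Lambda y$ |
| Error from negative returns, then limits in $s$ and $\varepsilon$ | One supremum in (5), with no error term |

The original proof of the boundary-layer identity (Appendix E.4 there) uses a shifted Bellman equation, a telescoping sum of drift deficits, Markov's inequality, and a second pass for intermediate times. Here it is Lemma 4.1 applied to a single chord of the payoff.
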